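\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}

\title{Exact Spatial Invariance in DNN-based Topology Optimisation:\\ $N^{3/4}$ Features for $N$ Pixels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a wide neural network generates the density field in topology optimisation, its Neural Tangent Kernel (NTK) acts as a filter. This filter is spatially invariant if the scalar products of the embedded coordinates depend only on distances. Dupuis and Jacot proved that no non-trivial continuous embedding of the whole space in finite dimension has this property. Training, however, only sees the pixels. We show that on a square grid of $N$ pixels, an exactly invariant smoothing filter costs $N^{3/4+o(1)}$ features. An explicit arithmetic embedding of dimension $O(N^{3/4}\sqrt{\log N})$ gives invariant kernels arbitrarily close to any Gaussian. With $N^{3/4-\varepsilon}$ features and $N$ large, the NTK of every network on every invariant embedding loses at least one sixth of its range within one pixel.
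\end{abstract}

\section{Introduction}

In the Solid Isotropic Material Penalisation (SIMP) method, a shape is described by one density per pixel. These densities can be produced by a fully-connected network fed with an embedding $\varphi(p)\in\R^{n_0}$ of the position $p$ of each pixel \cite{TOuNN,DJ}. Dupuis and Jacot \cite{DJ} showed that for wide networks this amounts to filtering, the NTK \cite{NTK} playing the role of the squared filter.

To avoid favouring any position or direction, they ask that $\varphi(p)^T\varphi(p')$ depend only on $\Vert p-p'\Vert$. Their Proposition 3.2 says that on the whole of $\R^d$, a continuous finite embedding with this property is constant. They therefore turn to approximate invariance, with a torus embedding or random Fourier features \cite{RR,Tancik}. More recent work on positional encodings improves approximate isotropy through the choice of frequencies \cite{ndrope}, or identifies the finite symmetry groups that standard encodings respect exactly \cite{Chiba}.

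During the optimisation the network is evaluated only on the grid, where the impossibility result does not apply. On $N$ pixels, every positive semi-definite radial kernel has an exact embedding of dimension $N$, given by a square root of its Gram matrix. This leads to our question: \emph{how many features does an exactly invariant filter need on the grid?} We are not aware of earlier bounds, in either direction, beyond this trivial one.

\subsection{Our contribution}
We find the exponent for the $n\times n$ grid, with $N=n^2$.
\begin{itemize}
\item We construct an exactly invariant embedding of dimension $O(n^{3/2}\sqrt{\log n})$ from the residues of the coordinates modulo small primes. Followed by a cosine network, it gives a nearly Gaussian NTK of any prescribed radius.
\item We prove that the exponent $3/2$ is optimal. Below it, every invariant embedding is periodic, and no depth or activation turns it into a smooth filter. The embedding is arbitrary: we do not assume that it consists of Fourier features or that it extends beyond the grid.
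\end{itemize}
All proofs are in the appendix.

\section{Presentation of the problem}

\subsection{Invariant embeddings}
We identify the plane with $\C$ and the grid with $\Omega=\{p_1+ip_2:0\le p_1,p_2<n\}\subset\Z[i]$.

\begin{defin}
A map $\varphi:\Omega\to\R^{n_0}$ is an \emph{invariant embedding} if $\frac1{n_0}\varphi(p)^T\varphi(p')=k(p-p')$ for all $p,p'\in\Omega$, where $k(0)=1$ and $k(z)$ depends only on $|z|$.
\end{defin}

This asks for much more than the symmetries of the square. For instance it requires $k(5)=k(3+4i)$.

\subsection{The Neural Tangent Kernel}
We use the networks of \cite{DJ}. They have any depth, weight and bias scales with $\alpha^2+\beta^2=1$, and a Lipschitz activation $\mu$ with $\E_{X\sim\mathcal N(0,1)}[\mu(X)^2]=1$. The limiting NTK is given by $\Sigma^1=\Theta^1=\beta^2+\alpha^2k$ and
\[
\Sigma^{l+1}=\beta^2+\alpha^2\hat\mu(\Sigma^l),\qquad \Theta^{l+1}=\Sigma^{l+1}+\alpha^2\hat\mu'(\Sigma^l)\,\Theta^l .
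\]
The dual activation $\hat\mu$ and its derivative are power series with summable non-negative coefficients \cite{Daniely}. Hence $\Theta_\infty(\varphi(p),\varphi(p'))=\Phi(p-p')$, where
\begin{equation}\label{series}
\Phi(z)=\sum_{j\ge0}c_j\,k(z)^j,\qquad c_j\ge0,\quad \sum_jc_j<\infty .
\end{equation}

Additive constants in $\Phi$ do not affect the training, because of the volume constraint \cite{DJ}. We measure the roughness of a non-constant $\Phi$ by its \emph{one-pixel drop}
\[
\kappa(\Phi)=\frac{\Phi(0)-\Phi(1)}{\Phi(0)-\min\Phi}.
\]
If the mesh is refined while a continuous kernel is kept fixed in physical units, then $\kappa\to0$. The default Gaussian setting of \cite{DJ} (ReLU, $\beta=0.5$, length scale of $4$ pixels) has $\kappa\approx0.08$ on a large grid.

\section{Theoretical Analysis}

\subsection{An arithmetic embedding}

Small invariant embeddings do exist on the grid. The checkerboard $\varphi(p)=(-1)^{p_1+p_2}$ is one, with $k(z)=(-1)^{|z|^2}$. If $q\equiv3\pmod4$ is prime, then $q$ divides $z$ if and only if it divides $|z|^2$. The one-hot encoding $\psi_q(p)\in\R^{q^2}$ of $p$ modulo $q$ is therefore invariant, up to scale. None of these kernels is smooth.

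The raw coordinates have the opposite defect. Their mutual distances are the right ones, but their norm is not constant. We use the one-hot encodings to place them on a sphere. Let $\psi$ be the concatenation of the $\psi_q$ for $q$ up to about $\sqrt{n\log n}$. There is then a vector $c$ with $c^T\psi(p)=|p|^2$ on $\Omega$, and for $\tau,h>0$ we set
\begin{equation}\label{construction}
\tilde\varphi(p)=\Big(p_1,\ p_2,\ \tau\psi(p)-\frac{c}{2\tau},\ h\Big).
\end{equation}
The norm of $\tilde\varphi$ is constant. This uses the classical fact that a set lies on a sphere when the squared norm is affine on it (see \cite{Ramsey}).

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that the following holds for all $n\ge2$ and $\ell,\eta>0$. Some invariant embedding with $n_0\le Cn^{3/2}\sqrt{\log n}$, followed by a network with one hidden cosine layer, satisfies
\[
\Big|\frac{\Phi(z)}{\Phi(0)}-e^{-|z|^2/2\ell^2}\Big|\le\eta\qquad\text{for all }z\in\Omega-\Omega .
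\]
\end{theorem}

Only the Gaussian profile is approximate here. The invariance is exact, and $n_0$ depends neither on $\ell$ nor on $\eta$.

\subsection{Minimal dimension of the embedding}

Our main result is that no construction has a better exponent.

\begin{theorem}\label{lower}
Let $0<\varepsilon\le1/2$ and let $n$ be large enough in terms of $\varepsilon$. For every invariant embedding with $n_0\le n^{3/2-\varepsilon}$ and every network,
\[
\Phi(0)-\Phi(1)\ge\tfrac16\big(\Phi(0)-\Phi(z)\big)\qquad\text{for all }z\in\Omega-\Omega .
\]
\end{theorem}

The reason is that all such embeddings are arithmetic.

\begin{prop}\label{periodic}
Under the assumptions of Theorem \ref{lower}, $\varphi$ is a sum of at most $n_0$ plane waves whose frequencies are rational multiples of $2\pi$. In particular it is periodic.
\end{prop}

To prove this, we write the linear relations between the vectors $\varphi(p)$ as polynomials in two variables, as in the theory of truncated moment problems \cite{CF}. Their common zeros are the candidate frequencies. Once $n_0\ge n$, this zero set could contain whole curves, because the grid cannot resolve $n$ frequencies on one line. Excluding curves is the main difficulty. We show that a curve would carry nearly $n$ frequencies, and that rational rotations would produce nearly $\sqrt n$ essentially disjoint copies of them. This is where the exponent $3/2$ appears. Estimates on exponential sums then give the constant $1/6$.

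\subsection{Consequences for the filter}

On large grids, the Gaussian of length scale $\ell$ has $\kappa$ close to $1-e^{-1/2\ell^2}$. The two theorems therefore answer our question.

\begin{cor}
Fix $0<\kappa_0<1/6$. The least dimension of an invariant embedding for which some network has $\kappa(\Phi)\le\kappa_0$ is $N^{3/4+o(1)}$.
\end{cor}

\textbf{Remark:} Theorem \ref{lower} contains the impossibility result of \cite{DJ}. Suppose that a continuous radial kernel $K$ on $\R^d$, $d\ge2$, has a finite embedding. Restricting it to a large planar grid of step $x/m$ gives $0\le K(0)-K(x)\le6\,(K(0)-K(x/m))$. Letting $m\to\infty$ shows that $K$ is constant.

\section{Conclusion}

On the pixel grid, a smoothing filter can be exactly invariant with far fewer features than pixels, and the threshold is $N^{3/4+o(1)}$. Below it, only periodic embeddings are invariant, and their kernels vary at the scale of one pixel.

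These results concern exact invariance and put no limit on approximate embeddings. Our construction uses a very large cosine frequency, and we have not tested it numerically. We do not claim that $1/6$ is optimal, and we do not know the exponent for three-dimensional grids.

\appendix

\section{Details about the arithmetic embedding}

\textit{Proof of Theorem \ref{upper}:} Let $\mathcal Q$ be the shortest initial segment of the primes $q\equiv3\pmod 4$ with $\sum_{\mathcal Q}(q-1)\ge n$. By the prime number theorem in progressions, $\max\mathcal Q=O(\sqrt{n\log n})$. Hence $\sum_{\mathcal Q}q=O(n)$ and $n_0=3+\sum_{\mathcal Q}q^2=O(n^{3/2}\sqrt{\log n})$.

There are at least $n$ roots of unity with order in $\mathcal Q$. Vandermonde matrices being invertible, $x\mapsto x^2$ is on $\{0,\dots,n-1\}$ a sum of $q$-periodic functions, $q\in\mathcal Q$. Taking real parts and adding the two coordinates gives a real vector $c$ with $c^T\psi(p)=|p|^2$. The map \eqref{construction} then satisfies
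\begin{align*}
\Vert\tilde\varphi(p)\Vert^2&=\tau^2|\mathcal Q|+\Vert c\Vert^2/4\tau^2+h^2=:\rho^2,\\
\Vert\tilde\varphi(p+z)-\tilde\varphi(p)\Vert^2&=|z|^2+2\tau^2\,\#\{q\in\mathcal Q:q\nmid|z|^2\}=:d_\tau(z).
\end{align*}
So $\varphi=\sqrt{n_0}\,\tilde\varphi/\rho$ is invariant, with $k=1-d_\tau/2\rho^2$.

Take $\beta=0$ and the standardised activation proportional to $\cos(\omega x)$, with $\omega=\rho/\ell$. Its dual is $\hat\mu(x)=\cosh(\omega^2x)/\cosh(\omega^2)$, so $\Phi$ is proportional to $\cosh(\omega^2k)+\omega^2k\sinh(\omega^2k)$. Since $\omega^2k=\omega^2-d_\tau/2\ell^2$, we get $\Phi(z)/\Phi(0)\to e^{-d_\tau(z)/2\ell^2}$ as $h\to\infty$. It remains to choose $\tau$ small and then $h$ large. \qed

\section{Relations of an invariant embedding}

From now on $\varphi$ is an invariant embedding and $r=n_0$. Besides textbook facts, the lower bound uses three published results.
\begin{itemize}
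\item \textbf{Beukers--Smyth} \cite{BS}: an irreducible curve of degree $D$ in $(\C^*)^2$ whose Newton polygon is not a segment has at most $11D^2$ torsion points.
\item \textbf{Shearer} \cite{Shearer}: let $Y$ be a finite subset of a product of sets, and let $Y_1,\dots,Y_L$ be its projections on $L$ groups of coordinates. If each coordinate lies in at least $L-1$ groups, then $|Y|^{L-1}\le\prod_l|Y_l|$.
\item \textbf{Weil's bound for circles} \cite{MMST}: for an odd prime $\lambda$, the sum of a non-trivial additive character of $\mathbb F_\lambda^2$ over $\{x^2+y^2=1\}$ has modulus at most $2\sqrt\lambda$.
\end{itemize}

\subsection{Notation}
Let $\ee(\theta)=e^{2i\pi\theta}$ and $\T=\mathrm{Hom}(\Z[i],\C/\Z)$, written additively, with pairing $\langle\xi,z\rangle$. The monomials are the functions $X^z(\xi)=\ee(\langle\xi,z\rangle)$. The coordinates $x=X^1$ and $y=X^i$ identify $\T$ with $(\C^*)^2$, and degrees are total degrees in $x,y$. A non-zero $a\in\Z[i]$ acts on $\T$ by $\langle a\xi,z\rangle=\langle\xi,az\rangle$. This map is onto and its kernel has $|a|^2$ elements.

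A Laurent polynomial $P=\sum c_zX^z$ \emph{fits} if a translate $w+\operatorname{supp}P$ lies in $\Omega$. It is a \emph{relation} if moreover $\sum c_z\varphi(w+z)=0$. Put $P^*=\sum\bar c_zX^{-z}$ and define a linear form by $\mathcal K(X^z)=k(z)$. Then $\Vert\sum c_z\varphi(w+z)\Vert^2=n_0\mathcal K(PP^*)$, which has two consequences.
\begin{itemize}
\item[(R1)] Among Laurent polynomials that fit, being a relation depends only on the coefficients and on the distances between the exponents. In particular, if a polynomial is a relation, so are its polynomial multiples of degree $<n$.
\item[(R2)] If $F$ is a polynomial with $2\deg F<n$ and $F^2$ is a relation, so is $F$. Indeed $FF^*$ fits and $(FF^*)(FF^*)^*=F^2(F^2)^*$, so $FF^*$ is a relation. Taking its scalar product with $\varphi(w)$ gives $\mathcal K(FF^*)=0$.
\end{itemize}
For $t<n$, let $I_t$ be the space of relations that are polynomials of degree $\le t$. Its codimension is at most $r$. Let $V_t\subset\T$ be its common zero set, which decreases with $t$.

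\subsection{Structure of the zero set}
The plateau argument below is a version of a theorem of Davis \cite{Davis} on Hilbert functions of points in the plane.

\begin{lemma}\label{structure}
Let $u$ be an integer with $4\sqrt r\le u\le n/10$. There is $t\in[u,2u)$ such that $V_t=Z_t\sqcup S_t$, where $Z_t=\{g_t=0\}$ for a non-zero polynomial $g_t$ prime to $xy$, $\deg g_t\le2r/u$, $|S_t|\le r$, and:
\begin{itemize}
\item[(i)] every polynomial of degree $<n$ that vanishes on $V_t$ is a relation;
\item[(ii)] for each $\xi\in S_t$, some polynomial $F_\xi$ of degree $\le t$ equals $1$ at $\xi$ and $0$ on $V_t\setminus\{\xi\}$.
\end{itemize}
\end{lemma}

\textit{Proof:} \textbf{Step 1: a plateau.} Let $E_t$ be the space of homogeneous parts of degree $t$ of the elements of $I_t$, and $d_t$ its codimension among forms of degree $t$. Then $\sum_td_t\le r$ and $xE_t+yE_t\subset E_{t+1}$. For $t\ge u/2$, counting dimensions gives $I_t\ne0$, so $E_t\neq0$. Then $\dim(xE_t+yE_t)>\dim E_t$, and $d_{t+1}\le d_t$. It follows that $d_u\le2r/u<u$, so some $t\in[u,2u)$ has $d_t=d_{t+1}=:d\le2r/u$.

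For this $t$ we have $\dim(xE_t+yE_t)=\dim E_t+1$. Now a non-zero space $E\subset\C[x]$ with $\dim(E+xE)=\dim E+1$ has a basis $f,xf,x^2f,\dots$. This follows by induction, since $E'=\{f\in E:xf\in E\}$ has codimension one in $E$, and $E'+xE'=E$ if $E'\ne0$. Hence $E_t$ consists of all the multiples of degree $t$ of a form $f_0$ of degree $d$.

\textbf{Step 2: the ideal.} Let $J\subset\C[x,y]$ be the ideal generated by $I_t$. Let $J_m$ be the span of the products of $I_t$ with monomials of degree $\le m$. Choose $P_j\in I_t$ with top form $f_0x^jy^{t-d-j}$, for $0\le j\le t-d$. Then $xP_j-yP_{j+1}\in I_t$. So, modulo $J_{m-1}$, the product of a $P_j$ with a monomial of degree $m\ge1$ depends only on its top form. These products span $J_m/J_{m-1}$, and their distinct top forms are independent. Thus an element of $J_m$ of degree $<t+m$ lies in $J_{m-1}$. It follows that $J_m=\{P\in J:\deg P\le t+m\}$, and that its codimension among polynomials of degree $\le t+m$ grows by $d$ at each step. By (R1), all elements of $J$ of degree $<n$ are relations.

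Write $J=gJ'$, where $g$ is the greatest common divisor of $J$, so that $J'$ has finite codimension. The codimension of $J_m$ is that of the multiples of $g$ in degree $\le t+m$, plus that of $J'$ in degree $\le t+m-\deg g$. The first term grows by $\deg g$ at each step and the second is eventually constant. So $\deg g=d$, and the second term is constant from $m=0$ on. Therefore the polynomials of degree $\le t-d$ span $\C[x,y]/J'$, whose dimension is at most $r$.

Let $g_t=g$ and let $S_t$ be the set of zeros of $J'$ in $\C^2$ at which $g\ne0$. Interpolating on $S_t$ in degree $\le t-d$ and multiplying by $g$ gives the polynomials $F_\xi$.

\textbf{Step 3: positivity.} By (R1) and (R2), a non-zero element of $I_t$ of least degree is squarefree and prime to $xy$. So is its divisor $g$. Suppose that $F^2\in J$. Then $g$ divides $F$, so modulo $J$ we may assume $\deg F\le t$. Now $F^2$ is a relation, and $F\in I_t$ by (R2). Hence $J$ is radical.

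If some $\xi\in S_t$ had $x=0$, then $xF_\xi$ would lie in $J$. By (R1) we would get $F_\xi\in I_t$, although $F_\xi(\xi)=1$. The same holds for $y$, so $S_t\subset\T$. Thus $V_t$ is dense in the zero set of $J$, and (i) follows from the Nullstellensatz. \qed

\subsection{Rotating a relation}
For a polynomial $P$ and $a\neq0$, define the Laurent polynomial $N_aP$ by
\[
(N_aP)(a\xi)=\prod_{a\tau=0}P(\xi+\tau).
\]
Its zero set is $a\{P=0\}$, and its exponents have modulus at most $|a|\deg P$. Set $P^{[a]}(\xi)=(N_{\bar a}P)(a\xi)$, so that
\begin{equation}\label{zeros}
P^{[a]}(\xi)=0\iff a\xi\in\bar a\{P=0\}.
\end{equation}
We obtain $P^{[a]}$ from the multiple $\prod_{\bar a\tau=0}P(\cdot+\tau)$ of $P$ by rotating the exponents by $a/\bar a$. Its Newton polygon is therefore that of $P$ multiplied by the complex number $a^2$. Up to a monomial factor, it is a polynomial of degree at most $3|a|^2\deg P$.

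\begin{lemma}\label{transfer}
If $3|a|^2s\le t<n$, then $aV_t\subset\bar aV_s$.
\end{lemma}

\textit{Proof:} Let $\xi\in V_t$. If the finite set $\bar a^{-1}(a\xi)$ missed $V_s$, a generic $P\in I_s$ would vanish nowhere on it, and $P^{[a]}(\xi)\ne0$. But by (R1), $P^{[a]}$ belongs to $I_t$ up to a monomial factor. \qed

\section{Absence of curves}

In the rest of the paper $\delta=\varepsilon/6$, $A=n^\delta$, $r\le n^{3/2-6\delta}$, and $n$ is large. Asymptotic notation depends only on $\varepsilon$. Lemma \ref{structure} with $u=\lceil n^{1-2\delta}\rceil$ and $u=\lfloor n/10\rfloor$ provides two degrees $s$ and $t$, which satisfy
\[
s\ge n^{1-2\delta},\qquad 3As\le t,\qquad \deg g_s,\ \deg g_t\le2n^{1/2-4\delta}.
\]
We have $S_s\subset V_t$. Indeed, if $\xi\in S_s\setminus V_t$, then $F_\xi$ vanishes on $V_t$. It then lies in $I_s$ by (i), which contradicts $F_\xi(\xi)=1$.

For each prime $\lambda\equiv1\pmod4$ we fix a Gaussian prime $\pi_\lambda$ with $|\pi_\lambda|^2=\lambda$. By unique factorisation, distinct products $a$ of the $\pi_\lambda$ give distinct rotations $a/\bar a$.

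\begin{prop}\label{nocurve}
The set $Z_s$ is empty.
\end{prop}

\textit{Proof:} Suppose that it is not.

\textbf{Step 1: an extreme curve.} Among the primitive vectors of $\Z[i]$ parallel to an edge of the Newton polygon of $g_s$, let $v$ be a longest one (a segment counts as an edge). The edge directions of a product are those of its factors. So some irreducible component $\Gamma$ of $Z_s$ has an edge parallel to $v$. Its degree $D$ satisfies $|v|^2\le2D^2$ and $D\le2n^{1/2-4\delta}$.

Let $\mathcal P$ be the set of primes $\lambda\equiv1\pmod4$ with $\lambda\le A$ and $\lambda\nmid|v|^2$. For every non-empty product $a$ of the $\pi_\lambda$, $\lambda\in\mathcal P$,
\begin{equation}\label{outer}
g_s^{[a]}\text{ does not vanish identically on }\Gamma .
\end{equation}
Otherwise $g_s^{[a]}$ would have an edge parallel to $v$, and $g_s$ an edge parallel to $\bar a^2v$. This vector is primitive and longer than $v$, which is impossible. By \eqref{zeros} and Lemma \ref{transfer} with $a=\pi_\lambda$, it follows that $\Gamma\not\subset Z_t$.

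\textbf{Step 2: the curve carries many points.} We claim that $Y_0=S_t\cap\Gamma$ has at least $sD/4$ elements. The restrictions to $\Gamma$ of the polynomials of degree $\le\lfloor s/2\rfloor$ form a space of dimension $D(2\lfloor s/2\rfloor+3-D)/2\ge sD/4$. If the claim failed, some $F_1$ of degree $\le s/2$ would vanish on $Y_0$ but not on $\Gamma$.

Some non-zero polynomial of degree $\le2\sqrt r$ vanishes on $S_t$. Dividing out the equation of $\Gamma$ as often as possible gives $F_2$, which vanishes on $S_t\setminus\Gamma$ but not on $\Gamma$. Then $g_tF_1F_2$ has degree $\le s$ and vanishes on $V_t$, so it lies in $I_s$ by (i). Yet it does not vanish on $\Gamma\subset V_s$, a contradiction.

\textbf{Step 3: making the rotations act.} We call $\Gamma$ a \emph{line} if its Newton polygon is a segment. In that case $\Gamma=\{\langle\xi,v\rangle=c\}$ for some $c$. If $\Gamma$ is not a line, we remove the torsion points from $Y_0$. By Beukers--Smyth there are at most $11D^2=o(sD)$ of them.

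Split $\mathcal P$ into $L=\lceil\log n\rceil$ classes of nearly equal size. Let $T_l\subset\T$ be the group of points whose order is a product of primes of class $l$. The sum of the $T_l$ is direct, so as a set $\T$ is the product of $\T/\bigoplus T_l$ and of $T_1,\dots,T_L$. By Shearer's inequality, for some $l$ the image $Y$ of $Y_0$ in $\T'=\T/T_l$ satisfies $|Y|\ge|Y_0|^{1-1/L}\ge e^{-2}|Y_0|$.

We keep only the $m=n^{\delta-o(1)}$ primes of this class. Let $R\subset\mathbb Q$ be the ring in which they are inverted. Then $\T'=\mathrm{Hom}(\Z[i],\C/R)$ is an $R[i]$-module, and the rotations $\pi_\lambda/\bar\pi_\lambda$ of the class act on it bijectively.

Put $H=n^{1/2-2\delta}/D\ge A$. If $\Gamma$ is a line, we remove points from $Y$ to ensure that
\begin{equation}\label{nondeg}
2\Delta\langle\xi,iv\rangle\ne0\ \text{ in }\C/R\qquad\text{for all }\xi\in Y\text{ and all integers }1\le\Delta\le H .
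\end{equation}
This excludes at most $2H^2$ values of $\langle\xi,iv\rangle$. On the line, each value determines $v\xi$, so it is taken at most $|v|^2$ times. We thus remove at most $4H^2D^2=o(s)$ points. In both cases $|Y|\ge sD/40$.

\textbf{Step 4: the rotated points remain in $S_s$.} Let $j$ be the largest integer with $A^j\le H$, so that $1\le j\le1/\delta$. Let $a=a_1\cdots a_j$, where the $a_l$ are independent and uniform among our $m$ Gaussian primes. Put $\gamma=a/\bar a$.

Fix $a_1,\dots,a_j$. By \eqref{outer} and B\'ezout's theorem, the number of points of $\Gamma$ at which $g_s^{[b]}$ vanishes for some partial product $b=a_1\cdots a_l$, $l\ge1$, is at most
\[
3jHD\deg g_s=O(n^{1-6\delta})=o(|Y|).
\]
Take any other point $\xi_0\in Y_0\subset V_t$. Given $\xi_{l-1}\in V_t$, Lemma \ref{transfer} provides $\xi_l\in V_s$ with $a_l\xi_{l-1}=\bar a_l\xi_l$. Then $b\xi_0=\bar b\xi_l$, so $\xi_l\notin Z_s$ by \eqref{zeros}. Hence $\xi_l\in S_s\subset V_t$, and we can continue. In $\T'$ we end with $\gamma\xi_0=\xi_j$.

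Define $f(\eta)=\mathbb P(\gamma^{-1}\eta\in Y)$ for $\eta\in\T'$. We have shown that the sum of $f$ over the image of $S_s$ is at least $|Y|/2$. By Cauchy--Schwarz, $r\ge|Y|^2/(4\Vert f\Vert_2^2)$. The last two steps prove that
\begin{equation}\label{spread}
\Vert f\Vert_2^2\le n^{o(1)}\,|Y|\,m^{-j}.
\end{equation}
Since $m^j=n^{-o(1)}A^j$ and $A^j>H/A$, this gives
\[
r\ge n^{-o(1)}\,sDH/A\ge n^{3/2-5\delta-o(1)},
\]
which contradicts $r\le n^{3/2-6\delta}$.

\textbf{Step 5: proof of \eqref{spread} when $\Gamma$ is not a line.} We have $f=M^j1_Y$, where $M$ is the average of the $m$ commuting unitary operators of $\ell^2(\T')$ given by the rotations. No point $\xi\in Y$ is torsion, so distinct rotations send it to distinct points. Hence $\Vert M^L1_{\{\xi\}}\Vert_2^2\le L!\,m^{-L}$, and $\Vert M^L1_Y\Vert_2^2\le|Y|^2L!\,m^{-L}$. As $M$ is normal, the spectral theorem and H\"older's inequality give
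\[
\Vert M^j1_Y\Vert_2^2\le|Y|^{1-j/L}\,\Vert M^L1_Y\Vert_2^{2j/L}\le|Y|^{1+j/L}L^jm^{-j}\le(e^2L)^j\,|Y|\,m^{-j}.
\]

\textbf{Step 6: proof of \eqref{spread} when $\Gamma$ is a line.} Each value of $a$ has probability at most $j!\,m^{-j}$, and $\sum f=|Y|$. It is therefore enough to show that, for each $\eta$, only $n^{o(1)}$ values of $a$ satisfy $\xi:=\gamma^{-1}\eta\in Y$.

Let $W$ be the set of the conjugates $z=\bar a$ of these values. Distinct $z,z'\in W$ satisfy $1\le|\det(z,z')|\le H$. Consider the quadratic form on $\Z[i]=\Z^2$ with coefficients in $\C/R$, and its polar form,
\[
Q(z)=\langle\eta,z^2v\rangle-|z|^2c,\qquad B(z,z')=Q(z+z')-Q(z)-Q(z').
\]
For $z\in W$ we have $z^2\eta=|z|^2\xi$. So $Q(z)=0$, $B(z,z)=0$ and $B(z,iz)=2|z|^2\langle\xi,iv\rangle$. It follows that
\begin{equation}\label{polar}
B(z,z')\ne0\qquad\text{for distinct }z,z'\in W.
\end{equation}
Indeed, with $\Delta=|\det(z,z')|$ we have $\Delta iz\in\Z z+\Z z'$. So $B(z,z')=0$ would give $\Delta B(z,iz)=0$. This contradicts \eqref{nondeg}, as $|z|^2$ is a unit of $R$.

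Suppose that $|W|\ge3$. Three zeros of $Q$ give a linear system for its three coefficients. Up to sign, its determinant is the product of the three pairwise determinants. The coefficients are thus killed by a positive integer $\le H^3$. Up to a unit of $R$, we can write $Q=Q_0/q$, where $Q_0$ has integer coefficients and $q\le H^3$ is prime to the inverted primes. Then $q$ divides $Q_0(z)$ for all $z\in W$.

Let $\lambda^h$ be a prime power dividing $q$ exactly. By Gauss's lemma, $Q_0=\Lambda_1\Lambda_2$, where the linear forms $\Lambda_1,\Lambda_2$ have integral coefficients in an extension of $\mathbb Q_\lambda$ of degree at most two. Give $z\in W$ the label $\min(h,\operatorname{val}_\lambda\Lambda_1(z))$, which takes at most $2h+1$ values. If $z$ has label $\theta$, then $\operatorname{val}_\lambda\Lambda_1(z)\ge\theta$ and $\operatorname{val}_\lambda\Lambda_2(z)\ge h-\theta$. So when $z$ and $z'$ have the same label, $\lambda^h$ divides $\Lambda_1(z)\Lambda_2(z')+\Lambda_1(z')\Lambda_2(z)$, which is the polar form of $Q_0$.

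By \eqref{polar}, two distinct elements of $W$ cannot have the same label at every prime dividing $q$. Hence $|W|\le\prod(2h+1)$. This is the number of divisors of $q^2$, which is $n^{o(1)}$. \qed

\section{Rationality of the frequencies}

\begin{prop}[Proposition \ref{periodic} in the paper]\label{measure}
There is a probability measure $\nu$ with support $S=S_s$ such that $k(z)=\sum_\xi\nu(\xi)\ee(\langle\xi,z\rangle)$ on $\Omega-\Omega$, and $\varphi$ is a sum of the corresponding plane waves. Every $\xi\in S$ has finite order. For every prime $\lambda\equiv1\pmod4$ with $\lambda\le A$, these orders are prime to $\lambda$ and $\nu$ is invariant under $\pi_\lambda/\bar\pi_\lambda$. It is also invariant under $i$.
\end{prop}

\textit{Proof:} \textbf{Step 1.} By Proposition \ref{nocurve}, $V_s=S$. Consider a square of $(s+2)^2$ pixels in $\Omega$. By (i) and (R1), every polynomial supported on it and vanishing on $S$ is a relation. By duality, $\varphi(p)=\sum_{\xi\in S}X^p(\xi)w_\xi$ on this square, for some $w_\xi\in\C^{n_0}$. By (ii), the functions $p\mapsto X^p(\xi)$ are independent on any square of $(s+1)^2$ pixels. So squares shifted by one pixel give the same $w_\xi$, and the formula holds on $\Omega$. No $w_\xi$ is zero, since $F_\xi$ is not a relation.

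Shifting $p$ and $p'$ by $z\in\{1,i\}$ preserves $\varphi(p)^T\varphi(p')$. By the same independence, $\big(X^z(\xi)\overline{X^z(\xi')}-1\big)\,w_\xi^T\bar w_{\xi'}=0$. Taking $\xi'=\xi$ shows that $|X^z(\xi)|=1$, and then the $w_\xi$ are orthogonal. We set $\nu(\xi)=\Vert w_\xi\Vert^2/n_0$.

\textbf{Step 2.} We show that $a_*\nu=b_*\nu$ whenever $0<|a|^2=|b|^2\le A$. Let $\zeta\in aS\cup bS$. Let $P$ be a generic combination of the elements of $I_s$ and of the $F_\xi$ with $a\xi=\zeta$. It vanishes on $S\setminus a^{-1}\zeta$ and nowhere on $a^{-1}\zeta$. Choose $P'$ likewise for $b$. Then $F=N_aP\cdot N_bP'$ vanishes on $aS\cup bS$ except at $\zeta$. Its exponents $z$ satisfy $|az|=|bz|\le2As<n$, so $k(az)=k(bz)$. Therefore $F$ has the same integral under $a_*\nu$ and $b_*\nu$, and these measures agree at $\zeta$.

\textbf{Step 3.} Taking $(a,b)=(1,i)$ gives the invariance under $i$. For $a=\pi_\lambda$ we get $aS=\bar aS$. The image of $S$ in the $\mathbb Q(i)$-vector space $\T/\text{torsion}$ is finite and stable under $a/\bar a$, which is not a root of unity. So this image is zero.

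For large $h$, the points of $a^hS=\bar a^hS$ have no $a$-primary component. Since $\bar a$ is injective on $a$-primary torsion, neither do the points of $S$. The same holds with $a$ and $\bar a$ exchanged, so the orders are prime to $\lambda$. On points of such orders $a$ and $\bar a$ are bijective, and Step 2 gives the invariance under $a/\bar a$. \qed

\section{Computation of the one-pixel drop}

\subsection{Averages over arithmetic circles}
Let $U=\prod_\lambda\{\gamma\in\Z_\lambda[i]:\gamma\bar\gamma=1\}$, where $\lambda$ runs over all primes and $\Z_\lambda[i]=\Z_\lambda\otimes\Z[i]$. This compact group acts on the points of order $q$ through its image $U(q)$ in $(\Z[i]/q)^\times$. We use the following standard facts.
\begin{itemize}
\item For odd $\lambda$, $|U(\lambda^h)|=\lambda^{h-1}(\lambda\pm1)$, with the plus sign when $\lambda\equiv3\pmod4$. Also $|U(2^h)|\asymp2^h$. So $|U(q)|=q^{1+o(1)}$.
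\item By Hilbert's Theorem 90 and the Chinese remainder theorem, every element of $U(q)$ is $b/\bar b$ or $ib/\bar b$ for some $b\in\Z[i]$ prime to $q$.
\end{itemize}
For a torsion point $\xi$ and a group $G$ of such rotations, put $\sigma_G(\xi)=\E_{\gamma\in G}\,\ee(\langle\gamma\xi,1\rangle)$. It is real when $-1\in G$.

\begin{lemma}\label{circles}
If $\xi$ has order $q$, then $|\sigma_U(\xi)|=O(q^{-1/4})$. If $q>1$ has no prime factor $\equiv1\pmod4$, then $\sigma_U(\xi)\le2/3$.
\end{lemma}

\textit{Proof:} The average factorises over the primary components of $\xi$, so we first take $q=\lambda^h$.

If $q\in\{2,3,4\}$, then $U(q)$ is generated by $i$, and $\sigma_U(\xi)=\frac12(\cos2\pi\langle\xi,1\rangle+\cos2\pi\langle\xi,i\rangle)$. This has modulus at most $1/2$, except for the checkerboard frequency, where $q=2$ and the value is $-1$.

If $q=\lambda\ge5$, Weil's bound gives $|\sigma_U(\xi)|\le2\sqrt\lambda/(\lambda\pm1)$. For $\lambda\equiv3\pmod4$ this is at most $2\sqrt7/8<2/3$.

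In the remaining cases, let $m=\lfloor h/2\rfloor$ if $\lambda$ is odd and $m=\lfloor(h-1)/2\rfloor$ if $\lambda=2$, so that $m\ge1$. Write $\langle\xi,z\rangle=\operatorname{Re}(wz)/q$ with $\lambda\nmid w$. For $u\in\Z$ and $\theta=\lambda^{h-m}u/2$, the rotation $(1+i\theta)/(1-i\theta)$ is congruent to $1+i\lambda^{h-m}u$ modulo $q$. Averaging over $u$ modulo $\lambda^m$ gives
\[
|\sigma_U(\xi)|\le\mathbb P_{\gamma\in U}\big(\lambda^m\text{ divides }\operatorname{Im}(w\gamma)\big).
\]
This event cannot hold for both $\gamma$ and $i\gamma$, so its probability is at most $1/2$. When it holds, $w\gamma$ is congruent modulo $\lambda^m$ to an invertible rational integer with square $|w|^2$. This leaves at most four values of $\gamma$ modulo $\lambda^m$, so the probability is also $O(\lambda^{-m})$.

In all cases the local factor is $O(\lambda^{-h/3})$, which gives the first claim. Under the second assumption, every local factor has modulus at most $2/3$, except possibly a factor $-1$ at $\lambda=2$. This gives the second claim. \qed

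\subsection{Proof of Theorem \ref{lower}}

\textbf{Step 1: one orbit.} Let $\xi\in S$ have order $q>1$. Let $G\subset U(q)$ be generated by $i$ and the $\pi_\lambda/\bar\pi_\lambda$ with $\lambda\le A$. By Proposition \ref{measure}, $\nu$ is constant on $G\xi$. We claim that $\sigma_G(\xi)\le2/3$.

If $2q^2\le A$, then $q$ has no prime factor $\equiv1\pmod4$. Every class modulo $q$ has a representative $b$ with $|b|^2\le A$, and factorising $b$ shows that $G=U(q)$. The claim follows from Lemma \ref{circles}.

Suppose now that $2q^2>A$, so that $q$ tends to infinity with $n$. Let $H=\min(q/3,n^2)$ and $j=\lceil2/\delta\rceil$. There are $H^{1-o(1)}$ products $b$ of $j$ primes $\pi_\lambda$ with $\lambda\le H^{1/j}\le A$. The points $(b/\bar b)\xi\in S$ are distinct, because a coincidence would force $q$ to divide $2\operatorname{Im}(b\bar b')$, a non-zero integer of modulus at most $2H<q$. As $|S|\le n^{3/2}$, we must have $H=q/3$. So $G$ has index $\iota=q^{o(1)}$ in $U(q)$. Expanding the square,
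\[
\sigma_G(\xi)^2\le\iota\,\E_{\gamma\in U}|\sigma_G(\gamma\xi)|^2=\iota\,\E_{\gamma\in G}\,\sigma_U((\gamma-1)\xi)\le\iota^2\,\E_{\gamma\in U}|\sigma_U((\gamma-1)\xi)| .
\]
If $(\gamma-1)\xi$ has order $d$, then $\gamma$ fixes $d\xi$, which has order $q/d$. For $\gamma=b/\bar b$ this means that $q/d$ divides $2\operatorname{Im}b$, so $\gamma\equiv1$ modulo $q/d$. The elements $b/\bar b$ form a subgroup of index at most two, so the stabiliser of $d\xi$ has measure at most $2/|U(q/d)|=O((q/d)^{-1/4})$. With Lemma \ref{circles},
\[
\sigma_G(\xi)^2\le q^{o(1)}\sum_{d\mid q}d^{-1/4}(q/d)^{-1/4}=q^{-1/4+o(1)}.
\]
This proves the claim for large $n$.

\textbf{Step 2: the embedding.} Let $\nu_0=\nu(\{0\})$. Summing over the orbits gives $1-k(1)\ge\frac13(1-\nu_0)$. Since $1-k(z)\le2(1-\nu_0)$, we obtain
\begin{equation}\label{drop}
1-k(z)\le6\,(1-k(1)).
\end{equation}

\textbf{Step 3: the network.} By \eqref{series}, it is enough to show that $1-k(z)^j\le6(1-k(1)^j)$ for all $j\ge1$. Assume first that $k(1)\ge0$.
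\begin{itemize}
\item If $k(z)\ge k(1)$, the inequality is clear.
\item If $0\le k(z)<k(1)$, multiply \eqref{drop} by the inequality $\sum_{l<j}k(z)^l\le\sum_{l<j}k(1)^l$.
\item If $k(z)<0$, then $1-k(z)^j\le1-k(z)\le6(1-k(1))\le6(1-k(1)^j)$.
\end{itemize}
Assume now that $k(1)<0$. For odd $j$, the right-hand side is at least $6$. For even $j$, apply the previous case to the embedding $(-1)^{p_1+p_2}\varphi(p)$. It is invariant, has the same dimension, and its kernel is $(-1)^{|z|^2}k(z)$. \qed

\end{document}
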